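# One Stepsize Schedule for Almost Every Context: Global Convergence of Exact Policy Gradient on Generic Analytic Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Policy gradient methods are local, and a step size that suits one task may fail in another. This has motivated meta-agents that choose the step size after observing the policy, the gradient and the context. We show that, with exact gradients, unbounded step sizes and no limit on the number of updates, none of these observations is needed. Take any distribution over tasks whose returns are non-constant, bounded and real-analytic, with bounded gradient, and any initial distribution with a density. For almost every positive definite quadratic regularizer, one deterministic sequence of positive step sizes makes gradient ascent converge almost surely to the *global* maximizer of the regularized return of the task at hand. Neither continuity in the context nor gradient domination is assumed. The result follows from a characterization that also covers natural gradients. On non-degenerate analytic tasks, a choice of one local maximizer per task is realized by a single schedule, from almost every start, exactly when it respects affine changes of parameters outside a null set of tasks. The proof gives no rate.

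## 1 Introduction

In Reinforcement Learning (RL), a policy gradient method improves a parametric policy by following the gradient of its expected return. The return can have poor local maxima, and the outcome depends heavily on the step size. Both difficulties grow in a Contextual Markov Decision Process (CMDP, [2]), where every context has its own landscape.

Sabbioni, Corda and Restelli [1] treat step size selection as a decision process, the meta-MDP. Their agent observes the policy parameters, the natural gradient and the context. They illustrate in two dimensions that an agent which plans its steps can reach a global optimum missed by a greedy one. They also ask whether the context is informative, and leave open the choice of meta-features that do not depend on the policy architecture. These issues lead to one question: how much must a step size controller observe in order to solve all the tasks?

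We answer it for exact gradients and an unlimited horizon. After the preliminaries (Section 3), we characterize the local maximizers that can be reached by a controller that observes only the iteration number (Section 4). On non-degenerate analytic tasks, the only obstruction is affine symmetry. For the ordinary gradient, this obstruction never separates a task from its global optimum.

We then show that almost every quadratic regularizer makes the tasks non-degenerate, provided their returns are non-constant, bounded and analytic, with bounded gradient (Section 5). This gives global convergence for every distribution of such tasks. For the normalized form of the update, the iteration number and the gradient norm are sufficient meta-features, while the iteration number alone is not.

Section 6 describes the construction. It ejects tasks from a bad local maximum while holding a compact family of solved tasks in place, even if all of them have the same Hessian. Complete proofs are in Appendix A.

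## 2 Related work

The meta-MDP [1] is an instance of dynamic algorithm configuration [3]. Generalization bounds for step sizes and schedules learned across tasks appear in [4,5]. They compare the learned choice with the best one in a class. We study how good the best schedule is.

Steps equal to inverse eigenvalues, and related cycles of long and short steps, are classical on quadratics [6,7]. Long steps also accelerate convex optimization [8] and can escape some local minima [9]. For a single objective, Josz and Ouyang [10] show that gradient descent can converge to any local minimum of a smooth semi-algebraic function, from a suitable initial point. Mudrik et al. [11] study the reachability of critical points as a minimum-time control problem. In our setting the objective and the initial point are both random and unobserved.

Global convergence is usually obtained by annealing noise [12,13], or from structure that excludes bad local optima, as for tabular policies [14]. We use neither. We know of no published result giving a deterministic schedule that is globally convergent over a general distribution of multimodal objectives.

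Driving many systems with one input is the subject of ensemble control [15,16], from which we take the point of view. Its Lie bracket constructions rely on reversing flows, which small positive steps cannot do. Our proof also uses Koenigs' linearizing coordinate [17], stable period-two oscillations of gradient descent (see [18]), and the avoidance of saddles [19].

## 3 Preliminaries

A CMDP assigns an MDP to each context $\omega$ in a Polish space $\Omega$. Policies have parameters $\theta\in\mathbb R^m$, and $j_\omega(\theta)$ is the expected return. The context has law $\psi$. The initial parameter $\theta_0$ is independent of $\omega$, and its law $\rho$ has a density.

Let $J_\omega$ be the objective, that is, the return minus an optional regularizer. We consider the exact update
$$\theta_{t+1}=\theta_t+h_t\,g_\omega(\theta_t),\qquad g_\omega=F_\omega^{-1}\nabla J_\omega, \tag{1}$$
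where $F_\omega(\theta)$ is symmetric positive definite. The identity matrix gives the ordinary gradient, and the Fisher matrix gives the natural gradient. All quantities are Borel in $\omega$. A *schedule* is a deterministic sequence of positive numbers $h_t$.

*Policy classes.* Two standard classes have bounded real-analytic returns with bounded gradient (Appendix A.5):

- linear Gaussian policies with fixed variance, as in [1], when the horizon is finite and rewards and features are bounded;
- log-linear softmax policies in finite discounted MDPs.

## 4 Open-Loop Control of the Meta-MDP

**Definition 4.1.** A real-analytic field $g:\mathbb R^m\to\mathbb R^m$ with $g(0)=0$ is *regular* if:

1. $-Dg(0)$ has $m$ distinct positive eigenvalues;
2. in the coordinates of an eigenbasis, $\partial_k^2g^i(0)\neq0$ for all $i,k$.

Two regular fields are *equivalent* if $g'(Ax)=Ag(x)$ for some invertible matrix $A$ and all $x$.

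The second condition says that a displacement along any eigenvector affects every eigenvector at second order.

**Assumption 4.2.** For $\psi$-almost every $\omega$:

1. $J_\omega$ and $F_\omega$ are real-analytic, and $J_\omega(\theta)\to-\infty$ as $\|\theta\|\to\infty$;
2. $J_\omega$ has finitely many critical points, all with invertible Hessian;
3. $g_\omega(y+\cdot)$ is regular at every local maximizer $y$.

No relation between different contexts is required.

A *selection* is a Borel map $\theta^\circ$ that assigns a local maximizer to almost every context. It is *consistent* if the following holds on a set of contexts of full measure. Whenever an invertible affine map satisfies $g_{\omega'}(A\theta+a)=Ag_\omega(\theta)$ for all $\theta$, it also satisfies $A\theta^\circ(\omega)+a=\theta^\circ(\omega')$.

**Theorem 4.3.** *Under Assumption 4.2, for every consistent selection $\theta^\circ$ there is a schedule for which update (1) satisfies*
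$$\theta_t\longrightarrow\theta^\circ(\omega)\qquad\text{for }\psi\otimes\rho\text{-almost every }(\omega,\theta_0).$$
*Conversely, if $\rho$ has a positive density and such a schedule exists, the selection is consistent.*

Affinely related tasks produce affinely related trajectories, so no schedule can treat them differently. The theorem says that any other difference between tasks can be exploited without being observed.

**Corollary 4.4.** *Let Assumption 4.2 hold with the ordinary gradient, and let almost every $J_\omega$ have a unique global maximizer. Then one schedule converges to it almost surely.*

For a natural gradient, consistency of the global maximizer remains a hypothesis.

## 5 Global Optimality across Contexts

Assumption 4.2 can be enforced by an arbitrarily small regularizer. For a positive definite matrix $M$ and $c\in\mathbb R^m$, put
$$J_\omega(\theta)=j_\omega(\theta)-\tfrac12(\theta-c)^\top M(\theta-c). \tag{2}$$

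**Theorem 5.1.** *Suppose that almost every $j_\omega$ is non-constant, bounded and real-analytic, with bounded gradient. For Lebesgue-almost every $(M,c)$, there is a schedule with which exact gradient ascent on (2) converges almost surely to the global maximizer of $J_\omega$.*

The schedule depends on the task distribution, on $\rho$ and on $(M,c)$. Since the task distribution is arbitrary, it can be spread over all finite MDPs at once.

**Corollary 5.2.** *For each $m$ there is one schedule with the following property. Take any finite number of states and any finite number, at least two, of actions. For Lebesgue-almost every discounted MDP, $m$-dimensional feature map, regularizer (2) and initial point, exact gradient ascent with the log-linear softmax policy converges to the global maximizer of the regularized return.*

A finite schedule that is nearly optimal can be learned from training contexts.

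**Corollary 5.3.** *In Theorem 5.1, let the returns lie in $[0,1]$, and let $\varepsilon>0$. There are a regularizer and a finite schedule, of some length $T$, such that*
$$\mathbb E\,j_\omega(\theta_T)>\mathbb E\sup_\theta j_\omega(\theta)-\varepsilon. \tag{3}$$
*The inequality persists for all large $N$ if each gradient is the average of $N$ independent unbiased estimates whose variance is bounded in $\theta$.*

*With the same regularizer and exact gradients, enumerate the finite rational schedules. Among the first $n$, select the one with the best mean final return on $n$ independent training pairs $(\omega,\theta_0)$. Almost surely, the selected schedule satisfies (3) for all large $n$.*

*Meta-features.* The update in [1] is normalized: $\theta+h\,g/\|g\|$. Choosing $h=h_t\|g\|$ reproduces (1). Hence the iteration number and the gradient norm suffice for the conclusions above, whatever the number of parameters. The next result shows that the norm cannot be dropped, and that analyticity cannot be replaced by smoothness.

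**Proposition 5.4.** *Already for $m=1$, Corollary 4.4 fails (i) for schedules applied to the normalized update, and (ii) if "real-analytic" is replaced by $C^\infty$.*

Part (ii) uses the bump argument of Stephens and Baritompa [20].

## 6 Construction of the Schedule

A *word* $w=(h_1,\dots,h_n)$ is a finite list of positive steps. The word $uv$ applies $u$ and then $v$. Write $\Phi^g_w(x)$ for the point reached from $x$ under the field $g$. Let $\mathcal R$ be the set of regular fields, with the topology of locally uniform convergence of all derivatives.

In the next statement, $K$ represents tasks centered at their targets, and $b$ is a task centered at a wrong maximizer.

**Proposition 6.1 (selective escape).** *Let $K\subset\mathcal R$ be compact, and let $b\in\mathcal R$ be equivalent to no member of $K$. Let $E\subset\mathbb R^m$ be open and nonempty, and let $R>0$. There are $\delta>0$, a neighborhood $U$ of $b$, and words $C,w,u_1,\dots,u_k$ such that:*

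*(a) for $g\in K$ and $\|x\|\le\delta$, every word $C^{n_1}w^{n_2}u_i$ keeps the whole trajectory from $x$ at norm less than $R$;*

*(b) for $g\in U$ and almost every $\|x\|\le\delta$, for all large $n_1$ and then all large $n_2$, at least one of the words $C^{n_1}w^{n_2}u_i$ sends $x$ into $E$.*

The distance from the maximizer serves as memory. The word $C$ aligns the displacement with one eigenvector. The word $w$ brings arbitrarily small displacements up to a standard size. Each $u_i$ then runs finitely many tests on the Taylor coefficients of the field. A task that fails a test is pushed so close to its maximizer that later steps barely move it. A final long step carries the remaining tasks to $E$.

The neighborhood $U$ and the number $k$ do not depend on how small $x$ is. Each application therefore solves a fixed fraction of the unsolved tasks, and repeated applications give Theorem 4.3.

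## 7 Discussion, Limitations and Future Work

Under the assumptions of Theorem 5.1, a schedule that observes nothing has the same limit as an oracle that knows each task. In this regime, the benefit of richer meta-features lies in speed and robustness.

The result concerns what is attainable and is not a practical tuning method. We have no bound on the number of updates or on the batch size in Corollary 5.3. The construction uses very large and very precise steps, whereas the experiments in [1] use bounded steps and short horizons. It remains open how much each meta-feature shortens the horizon, and what survives at a fixed batch size.

### Ethical Statement

This work is theoretical and uses no data.

## References

1. L. Sabbioni, F. Corda, M. Restelli. Stepsize learning for policy gradient methods in contextual Markov decision processes. arXiv:2306.07741, 2023.
2. A. Hallak, D. Di Castro, S. Mannor. Contextual Markov decision processes. arXiv:1502.02259, 2015.
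3. A. Biedenkapp et al. Dynamic algorithm configuration: foundation of a new meta-algorithmic framework. ECAI, 2020.
4. R. Gupta, T. Roughgarden. A PAC approach to application-specific algorithm selection. SIAM J. Comput., 2017.
5. D. Sharma. Gradient descent with provably tuned learning-rate schedules. arXiv:2512.05084, 2025.
6. D. Young. On Richardson's method for solving linear systems with positive definite matrices. J. Math. and Physics, 1953.
7. S. Oymak. Provable super-convergence with a large cyclical learning rate. IEEE Signal Process. Lett., 2021.
8. J. Altschuler, P. Parrilo. Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. J. ACM, 2025.
9. A. Mohtashami, M. Jaggi, S. Stich. Special properties of gradient descent with large learning rates. ICML, 2023.
10. C. Josz, W. Ouyang. Reachability of gradient descent. arXiv:2509.12165, 2025.
11. L. Mudrik, I. Kaminer, P. Khargonekar. First-order optimization as minimum-time control. arXiv:2608.13915, 2026.
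12. S. Gelfand, S. Mitter. Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM J. Control Optim., 1991.
13. G. Ozgul et al. Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769, 2026.
14. A. Agarwal, S. Kakade, J. Lee, G. Mahajan. On the theory of policy gradient methods. JMLR, 2021.
15. J.-S. Li, N. Khaneja. Control of inhomogeneous quantum ensembles. Phys. Rev. A, 2006.
16. A. Agrachev, Y. Baryshnikov, A. Sarychev. Ensemble controllability by Lie algebraic methods. ESAIM: COCV, 2016.
17. G. Koenigs. Recherches sur les intégrales de certaines équations fonctionnelles. Ann. Sci. ENS, 1884.
18. L. Chen, J. Bruna. Beyond the edge of stability via two-step gradient updates. ICML, 2023.
19. J. Lee, M. Simchowitz, M. Jordan, B. Recht. Gradient descent only converges to minimizers. COLT, 2016.
20. C. Stephens, W. Baritompa. Global optimization requires global information. J. Optim. Theory Appl., 1998.

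## A Proofs

For $g\in\mathcal R$, put $\Lambda=-Dg(0)$, with eigenvalues $\lambda_i$ and eigenvectors $e_i$. Superscripts denote coordinates in this basis. With $p_w(\lambda)=\prod_t(1-h_t\lambda)$,
$$\Phi^g_w(x)=p_w(\Lambda)x+O(\|x\|^2).$$
Let $\|x\|_g$ be the Euclidean norm of the coordinates of $x$ in a basis of unit eigenvectors. It is continuous in $g$, and $p_w(\Lambda)$ has operator norm $\max_i|p_w(\lambda_i)|$ for it.

In Sections A.1–A.3 we fix $K,b,E,R$ as in Proposition 6.1, and an eigenvalue $\lambda_*$ of $b$. Let $K_*$ be the compact, possibly empty, set of members of $K$ that have this eigenvalue. For $g$ near $K_*\cup\{b\}$, let $\lambda_1$ be the eigenvalue closest to $\lambda_*$. Scale $e_1=e_1(g)$ so that
$$g^1(se_1)=-\lambda_1s+\lambda_1s^2+O(s^3).$$
Regularity makes this possible, and $e_1$ is then continuous in $g$.

### A.1 Projection on one eigenvector

Choose $[\underline\lambda,\overline\lambda]\subset(0,\infty)$ containing in its interior all eigenvalues of all members of $K\cup\{b\}$.

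**Lemma A.1.** *There is a word $C$ with $\mu:=p_C(\lambda_*)\in(-1,0)$ and $|p_C(\lambda)|<|\mu|$ for all other $\lambda\in[\underline\lambda,\overline\lambda]$.*

*Proof.* Take $n+1>2\overline\lambda/\lambda_*$. For $\frac1{n+1}<\beta\le\frac2{n+1}$, let
$$p(\lambda)=(1-h\lambda)\Big(1-\frac{\beta\lambda}{\lambda_*}\Big)^n,\qquad h\lambda_*-1=\frac{1-\beta}{(n+1)\beta-1}.$$
Then $\lambda_*/\beta>\overline\lambda$ and $p'(\lambda_*)=0$. Between its two roots $|p|$ is strictly log-concave, so its only maximum there is
$$|p(\lambda_*)|=\frac{(1-\beta)^{n+1}}{(n+1)\beta-1}.$$
As $\beta$ varies, this value passes continuously from $+\infty$ to a number below 1. On $[\underline\lambda,1/h]$ we have $|p|\le1-\underline\lambda/((n+1)\lambda_*)$. Choose $\beta$ so that $|p(\lambda_*)|$ lies strictly between this bound and 1. ∎

**Lemma A.2.** *There are an open neighborhood $W$ of $K_*\cup\{b\}$, a closed ball $B$ centered at 0, and $\vartheta<1$ with the following properties, uniformly in $g\in K\cup W$, $x\in B$ and $n$. All points visited by $C^n$ from $x$ have norm $O(\|x\|)$ and less than $R$. Moreover,*
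$$\Phi^g_{C^n}(x)=\begin{cases}\mu_g^n\,[\ell_g(x)e_1+O(\vartheta^n\|x\|)],&g\in W,\\ O(\vartheta^n|\mu|^n\|x\|),&g\in K\setminus W,\end{cases}\tag{4}$$
*where $\mu_g=p_C(\lambda_1)\in[\mu,0)$. The function $\ell_g(x)=x^1+O(\|x\|^2)$ is jointly continuous, and analytic in $x$. Its Taylor coefficients at 0 are the limits of those of $\mu_g^{-n}(\Phi^g_{C^n})^1$.*

*Proof.* Take $W$ so small that, uniformly on $W$:

- derivatives up to order three are bounded on the unit ball, and $\|e_1\|$ is bounded above and below;
- the norms $\|\cdot\|_g$ are equivalent to the Euclidean norm;
- $\mu_g$ is negative and bounded away from 0;
- the ratios $|p_C(\lambda_i)/\mu_g|$, $i\ne1$, are at most a constant below 1.

Let $x_n=\Phi^g_{C^n}(x)$. Then
$$\|x_{n+1}\|_g\le\big(\max_i|p_C(\lambda_i)|+O(\|x_n\|)\big)\|x_n\|_g .$$
For small $B$ this gives geometric decay and the bound on visited points. On the compact set $K\setminus W$ the maximum is uniformly below $|\mu|$, which gives the second case of (4).

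For $g\in W$, summability of $\|x_n\|$ improves the decay to $\|x_n\|=O(|\mu_g|^n\|x\|)$. Thus
$$x_{n+1}=p_C(\Lambda)x_n+O(\mu_g^{2n}\|x\|^2).$$
Divide by $\mu_g^{n+1}$. The first coordinate has geometrically summable increments, and we call its limit $\ell_g(x)$. The other coordinates tend to zero geometrically. This proves (4), and uniform convergence gives continuity.

For each $g$ the same estimates hold on a small complex ball. This gives analyticity near 0 and convergence of Taylor coefficients. The identity $\ell_g=\mu_g^{-n}\ell_g\circ\Phi^g_{C^n}$ extends analyticity to $B$. ∎

Fix $s_0>0$ such that $se_1(g)$ is interior to $B$ for $|s|\le s_0$ and $g\in W$. Words act on pairs by $(g,x)\mapsto(g,\Phi^g_w(x))$. A word is *safe* on $\mathcal X\subset K\times\mathbb R^m$ if all trajectories from $\mathcal X$ stay at norm less than $R$.

A *profile* is a compact set $P\subset K_*\times\mathbb R$ whose fibers $P_g$ are intervals containing 0. It represents the compact set of states
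$$\mathcal A(P)=(K\times\{0\})\cup\{(g,se_1(g)):(g,s)\in P\}.$$

For $\alpha\ne0$, let $\Pi_n^\alpha$ be $C^n$ followed by the step $-\alpha/(\lambda_*\mu^n)$. We only use the parity of $n$ for which this step is positive.

**Lemma A.3.** *Uniformly for $g\in W$ and $x\in B$, as $n\to\infty$,*
$$\Phi^g_{\Pi^\alpha_n}(x)=\alpha\kappa_n(g)\ell_g(x)e_1+o(1)\|x\|,\qquad\kappa_n(g)=\frac{\lambda_1}{\lambda_*}\Big(\frac{\mu_g}{\mu}\Big)^n. \tag{5}$$
*Let $\mathcal X\subset K\times B$ be compact, and let $P$ be a profile with fibers in $(-s_0,s_0)$. Suppose that $\alpha\ell_g(x)\in P_g$ whenever $(g,x)\in\mathcal X$ and $g\in K_*$. Then, given any neighborhood of $\mathcal A(P)$, for large $n$ the word $\Pi^\alpha_n$ is safe on $\mathcal X$ and maps it into that neighborhood.*

*Proof.* Insert (4) in $g(x_n)=-\Lambda x_n+O(\|x_n\|^2)$. This gives (5), and shows that the image tends to 0 uniformly on $K\setminus W$.

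Let $(g_n,y_n)\in\mathcal X$ converge to $(g,y)$ along a subsequence. If $g\notin K_*$, the images of $y_n$ tend to 0, because $\mu_g/\mu<1$ when $g\in W\setminus K_*$ and $g\in K$, and because the estimate for $K\setminus W$ also holds near that set. If $g\in K_*$, the limit points of $\kappa_n(g_n)$ lie in $[0,1]$. In both cases all limit points of the image pairs lie in $\mathcal A(P)$, and compactness gives the inclusion. Safety follows from Lemma A.2 and the choice of $s_0$. ∎

### A.2 Telling two tasks apart

For $g\in K_*\cup\{b\}$, scale the other eigenvectors so that $\frac12\partial_1^2g^i(0)=\lambda_*$ for all $i$. We use two kinds of words.

*Transfers.* For $i\ne k$, let $\tau_{ik}=(1/\lambda_i,1/\lambda_k)$. If $x=se_k+O(\eta^2)$ with $s=O(\eta)$, then $\Phi^g_{\tau_{ik}}(x)=O(\eta^2)$ and
$$\big(\Phi^g_{\tau_{ik}}(x)\big)^i=\tfrac12\partial_k^2g^i(0)\,\frac{\lambda_k-\lambda_i}{\lambda_i^2}\,s^2+O(\eta^3). \tag{6}$$
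Indeed, the first step erases the incoming $i$-th coordinate. The two steps then contribute $\frac12\partial_k^2g^i(0)s^2$ multiplied by
$$\frac1{\lambda_i}\Big(1-\frac{\lambda_i}{\lambda_k}\Big)+\frac1{\lambda_k}\Big(1-\frac{\lambda_k}{\lambda_i}\Big)^2=\frac{\lambda_k-\lambda_i}{\lambda_i^2}.$$

*Jumps.* The step $1/\lambda_*$ sends $\eta\sigma e_1$ to $\eta^2\sigma^2\mathbf 1+O(\eta^3)$, where $\mathbf 1=\sum_ie_i$. Follow it by a fixed word $u$ and by the step $r/\eta^2$, with $r>0$. For $\sigma\in[0,1]$ the endpoint is
$$r\sigma^2z_u+O(\eta),\qquad z_u=-\Lambda p_u(\Lambda)\mathbf 1. \tag{7}$$
For fixed $u$, all visited points have norm $O(r+\eta)$, uniformly on $K_*\cup\{b\}$.

For each field, the directions of the vectors $z_u$ are dense. To see this, take the steps $1/(\lambda_i+\epsilon\zeta_i)$, $i=1,\dots,m$, with arbitrary $\zeta\in\mathbb R^m$. Then
$$p_u(\lambda_i)=\frac{\epsilon\zeta_i}{\lambda_i}\prod_{k\ne i}\Big(1-\frac{\lambda_i}{\lambda_k}\Big)+O(\epsilon^2),$$
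and the products are nonzero.

A *test* is a pair $(\eta,v)$, with $0<\eta<s_0$, such that $v$ keeps in $B$ the trajectory from $\eta\sigma e_1$ for all $\sigma\in[0,1]$ and $g\in K_*\cup\{b\}$. Its *response* is
$$f_g(\sigma)=\ell_g\big(\Phi^g_v(\eta\sigma e_1)\big). \tag{8}$$

**Lemma A.4.** *For every $g\in K_*$ there is a test with $\max_{0\le\sigma\le1}|f_g(\sigma)|<|f_b(1)|$.*

*Proof.* **Different spectra.** Some eigenvalue $\lambda_k$ of $b$, with $k\neq1$, is not an eigenvalue of $g$. Let $N$ consist of the $m$ inverse eigenvalues of $g$. Using the eigenvalues of $b$ in the other parts, put
$$v=\tau_{k1}\;(1/\lambda_i)_{i\ne k}\;N^3\;\tau_{1k}.$$
Under $b$, the first three parts send $se_1$ to $\tilde se_k+O(s^4)$, where $\tilde s/s^2$ has a nonzero limit. By (6), $|f_b(1)|$ is of exact order $\eta^4$. Under $g$, the word $N$ has zero linear part, so $f_g=O(\eta^8)$. A small $\eta$ gives the test.

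**Equal spectra.** Label the eigenvalues in the same order, and write $g$ and $b$ in their scaled eigenbases. They are analytic and not equivalent, so
$$g-b=\Delta_d+\Delta_{d+1}+\cdots,\qquad\Delta_d\ne0,\quad d\ge2,$$
with $\Delta_n$ homogeneous of degree $n$. Put $L_g^v=\ell_g\circ\Phi^g_v$, and define $L_b^v$ likewise. Both have linear part $p_v(\lambda_*)z^1$. Suppose that the required test does not exist.

We first derive a sign condition. If $L^v_g-L^v_b=D^v+O(\|z\|^{n+1})$, with $D^v$ homogeneous of degree $n\ge2$, then
$$p_v(\lambda_*)\,z^1D^v(z)\ge0\quad\text{for all }z. \tag{9}$$
Otherwise the product is negative at some $z=z_u$, by density. For small $r>0$, the function $s\mapsto|L_g^v(sz)|$ is then increasing on $[0,r]$, and $|L_g^v(rz)|<|L_b^v(rz)|$. The jump (7) followed by $v$ would be the required test, for small $r$ and then small $\eta$.

Suppose that such an expansion holds with the same $n$ for all words, and let $p_v(\lambda_*)\neq0$. Varying the sign of $z^1$ in (9) gives the first identity below. Applying (9) to the word $(h)v$, with $h$ on both sides of $1/\lambda_*$, gives the second:
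$$D^v=0\ \text{ on }\{z^1=0\},\qquad D^{(1/\lambda_*)v}\equiv0. \tag{10}$$
Let $Q=\mathrm{Id}-\Lambda/\lambda_*$, whose range lies in $\{z^1=0\}$.

*Order $d$.* For every word, the maps $\Phi^g$ and $\Phi^b$ agree below order $d$. By Lemma A.2, so do $\ell_g$ and $\ell_b$. Thus (10) holds with $n=d$. Expanding one step gives
$$D^{(1/\lambda_*)}(z)=D^{\emptyset}(Qz)+\Delta_d^1(z)/\lambda_* .$$
Hence $\Delta_d^1=0$.

*Order $d+1$.* By induction on the length of a word, the first coordinates of $\Phi^g$ and $\Phi^b$ now agree through order $d$. By Lemma A.2, so do $L_g^v$ and $L_b^v$ for every $v$. Thus (10) holds with $n=d+1$. Since $2d\ge d+2$, expanding the first step gives
$$D^{(1/\lambda_*)v}(z)=D^v(Qz)+\frac1{\lambda_*}\Big(p_v(\lambda_*)\Delta^1_{d+1}(z)+\nabla^2L_b^v(0)[Qz,\Delta_d(z)]\Big).$$
The expression in parentheses therefore vanishes when $p_v(\lambda_*)\neq0$. By continuity in the steps, it vanishes for every $v$.

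For $k\ne1$, take $v=(1/\lambda_i)_{i\ne k}\,\tau_{1k}$. Then $p_v(\lambda_*)=0$, and (6) gives $L_b^v(z)=\gamma\,(z^k)^2+O(\|z\|^3)$ with $\gamma\ne0$. Consequently
$$2\gamma\,(1-\lambda_k/\lambda_*)\,z^k\Delta_d^k(z)=0.$$
All coordinates of $\Delta_d$ vanish, a contradiction. ∎

### A.3 Selective escape

**Lemma A.5.** *For every $y\in B$ with $\ell_b(y)\ne0$, some word is safe on $K\times B$ and sends $y$ into $E$ under $b$.*

*Proof.* For compact sets $\mathcal X,\mathcal X'\subset K\times\mathbb R^m$, write $(\mathcal X,x)\to(\mathcal X',x')$ if the following holds. For any neighborhoods of $\mathcal X'$ and $x'$, some word that is safe on $\mathcal X$ maps $\mathcal X$ into the first and, under $b$, maps $x$ into the second. For a fixed word these are open conditions on the initial states, so the relation is transitive.

Call $\eta>0$ *admissible* for a profile $P$ if $\eta<s_0$ and the fibers of $\eta P$ lie in $(-s_0,s_0)$. Call $P$ *attainable* if
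$$(K\times B,\,y)\to(\mathcal A(\eta P),\,\eta e_1(b))$$
for all admissible $\eta$. A profile is attainable if each of its neighborhoods contains an attainable profile. By Lemma A.3, the profile with fibers $\ell_g(B)/\ell_b(y)$ is attainable.

*Applying a word.* Let $P$ be attainable and $\eta$ admissible. Suppose that $v$ keeps in $B$ the trajectories from $\mathcal A(\eta P)$ and the $b$-trajectory from $\eta e_1$. Define $f$ by (8), and suppose that $f_b(1)\neq0$. Then the profile with fibers $f_g(P_g)/f_b(1)$ is attainable. To reach it at scale $\eta'$, apply $v$ and then Lemma A.3 with $\alpha=\eta'/f_b(1)$.

*Quadratic maps.* The single step $(1-a\eta)/\lambda_*$ has response $\eta^2(a\sigma+\sigma^2)+O(\eta^3)$, uniformly for bounded $\sigma$. Letting $\eta\to0$ shows that attainability is preserved by the maps
$$\sigma\mapsto\frac{a\sigma+\sigma^2}{a+1},\qquad a\ne-1 .$$

*Thresholding.* For an open set $V\subset K_*$, let $P^V$ have fiber $\{0\}$ on $V$ and $[0,1]$ elsewhere. We claim that if $P$ is attainable, then so is $P^V$ for the open set $V=\{g:P_g\subset(-1,1)\}$.

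First square, so that all fibers lie in some interval $[0,2^n]$. Next apply $\sigma\mapsto\sigma(q-\sigma)/(q-1)$ for $q=2^n,2^{n-1},\dots,2$. This map sends $[0,q]$ into $[0,q/2]$ and $[0,1)$ into itself. The fibers now lie in $[0,1]$, and in $[0,1)$ over $V$. Repeated squaring gives decreasing compact profiles whose intersection lies in $P^V$. This proves the claim.

*Conclusion.* By Lemma A.4 and compactness, finitely many open sets $V_i$ cover $K_*$, each with one test that satisfies the strict inequality throughout $V_i$. Applying this test to an attainable $P^V$, and then thresholding, gives an attainable $P^{V'}$ with $V'\supset V\cup V_i$. After all the tests,
$$(K\times B,y)\to(K\times\{0\},\eta e_1(b))$$
for every small $\eta$. By (7), for small $\eta$ some jump sends $\eta e_1(b)$ into $E$. Every word fixes $K\times\{0\}$, so transitivity finishes the proof. ∎

**Proof of Proposition 6.1.** Let $\chi(\sigma)=\sigma^2-1.2\sigma$ and $I=[-0.4,0.7]$. Then $\chi(I)=[-0.36,0.64]$. Also $|\chi(\sigma)|\ge0.5|\sigma|$ on $I$, and $|\chi(\sigma)|\ge1.1|\sigma|$ for $|\sigma|\le0.1$.

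For small $\eta<s_0$, put $h=(1+1.2\eta)/\lambda_*$ and
$$\Gamma_g=\{x:\ x^1=\eta\sigma,\ \sigma\in I,\ \|x-x^1e_1\|\le\eta|x^1|\}.$$
If $g\in W$, $|\lambda_1-\lambda_*|\le\eta^2$ and $x\in\Gamma_g$, Taylor expansion gives
$$\|\Phi^g_h(x)\|=O(\eta^2|\sigma|),\qquad\ell_g(\Phi^g_h(x))=\eta^2\big[\chi(\sigma)+O(\eta|\sigma|)\big]. \tag{11}$$
Fix $\eta$ so small that the error in brackets is at most $|\sigma|/200$. Require also that $\Gamma_g$ and its image are interior to $B$, and that $|\ell_g(x)-x^1|\le\eta/100$ on $\Gamma_g$. We take $w=(h)\,\Pi_n^{1/\eta}$, with $n$ large.

*The fields in $K$ stay close.* Let $P=K_*\times\eta I$. By (11), $\mathcal A(P)$ has a compact neighborhood $\mathcal N\subset K\times B$ that the step $h$ maps into $K\times B$, and on which $\eta^{-1}\ell_g(\Phi_h^g(x))\in\eta I$ whenever $g\in K_*$. By Lemma A.3, for large $n$ the word $w$ is safe on $\mathcal N$ and maps it into itself.

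The set $\mathcal N$ is a neighborhood of $K\times\{0\}$. By Lemma A.2, for small $\delta$ every $C^{n_1}$ safely maps $K\times\{\|x\|\le\delta\}$ into $\mathcal N$. Hence every $C^{n_1}w^{n_2}$ is safe on this set and maps it into $K\times B$.

*The fields near $b$ leave the origin.* Take $n$ large, and then a neighborhood $U$ of $b$ on which $|\lambda_1-\lambda_*|\le\eta^2$ and $\kappa_n$ is close to 1. By (5) and (11), for $g\in U$ the word $w$ sends $x\in\Gamma_g$ to a point with first coordinate $\eta\sigma'$, where
$$|\sigma'-\chi(\sigma)|\le|\sigma|/100 .$$
The rest of the image has norm $o(1)|\sigma|$ as $n\to\infty$. Since $|\sigma'|\ge0.49|\sigma|$, the set $\Gamma_g$ is invariant for large $n$. Moreover $|\sigma'|\ge1.09|\sigma|$ when $|\sigma|\le0.1$. Every nonzero orbit in $\Gamma_g$ therefore satisfies $|\sigma|\ge0.04$ from some time on.

Shrink $U$ so that $|\ell_g-\ell_b|\le\eta/100$ on $B$. These orbits then eventually remain in the compact set
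$$Y=\{y\in B:|\ell_b(y)|\ge\eta/100\}.$$
If $\ell_g(x)\neq0$, then by (4) the word $C^{n_1}$ sends $x$ into $\Gamma_g\setminus\{0\}$ for all large $n_1$. This covers almost every $x$, because $\ell_g$ is analytic and nonzero.

Finally, apply Lemma A.5 at each $y\in Y$. Its word also reaches $E$ from all nearby pairs $(g,y')$. Take a finite subcover of $Y$, with words $u_1,\dots,u_k$, and shrink $U$ accordingly. Both (a) and (b) follow. ∎

### A.4 Proof of Theorem 4.3

We need two facts about a task that satisfies Assumption 4.2.

*Densities are preserved.* For $h>0$, the analytic function $\det(\mathrm{Id}+hDg)$ is not identically zero. Otherwise, near a local maximizer, a simple eigenvalue $\lambda_i$ of $-Dg$ would be constant. But its derivative along $e_i$ is $-\partial_i^2g^i\ne0$. So each step is a local diffeomorphism outside a null set, and preimages of null sets are null.

*Small steps lead to local maxima.* Fix a bounded set of initial points. It lies in a compact superlevel set of $J$. For a small constant step $h$, each update on this set increases $J$ by at least a constant times $h\|\nabla J\|^2$. The gradient thus tends to zero, and the trajectory converges to one of the finitely many critical points.

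For small $h$, a critical point that is not a local maximizer is a hyperbolic fixed point with an unstable direction. By the stable manifold theorem, the orbits that stay near it lie in a manifold of dimension less than $m$. By the previous fact, only a null set of points converges to it.

Now let the state be random, with a density given $\omega$. It follows that, as $h\to0$, the probability of converging to a local maximizer tends to 1.

*Stages.* Put $G_\omega=g_\omega(\theta^\circ(\omega)+\cdot)$ and $X=\theta-\theta^\circ(\omega)$. The map $\omega\mapsto G_\omega$ is Borel, since point evaluations generate the Borel sets of $C^\infty(\mathbb R^m,\mathbb R^m)$. For $l\ge1$, Lusin's theorem gives a compact set $\Omega_l$ on which this map is continuous, with $\psi(\Omega_l)\ge1-2^{-l}$. We take it inside the set where Assumption 4.2 and consistency hold. Let $K_l$ be its image.

Choose $r_l>0$ so small that, for $g\in K_l$ and $\|x\|_g<r_l$, we have $\|x\|<2^{-l}$ and
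$$\|\Phi_h^g(x)\|_g\le(1-c_lh)\|x\|_g\qquad(0<h\le\bar h_l) \tag{12}$$
for some $c_l,\bar h_l>0$. Call a state *$l$-captured* if $\omega\in\Omega_l$ and $\|X\|_{G_\omega}<r_l$. Choose $R_l>0$ so that $\omega\in\Omega_l$ and $\|X\|<R_l$ imply capture.

**Claim.** *Let $X$ have a density given $\omega$. There is a nonempty word under which $l$-captured states remain captured at every step, and after which $\|X\|<R_{l+1}$ with probability at least $1-3\cdot2^{-l}$.*

Call $(G,y)$ a *wrong pair* if $G\in K_l$ and $y\ne0$ is a local maximizer in the centered coordinates. By consistency, $b=G(y+\cdot)$ is equivalent to no member of $K_l$. Apply Proposition 6.1 with $K=K_l$, $R=R_l$, and $E$ the open ball of radius $R_l/2$ around $-y$.

The pair has an open neighborhood in which every wrong pair $(G',y')$ satisfies $G'(y'+\cdot)\in U$ and $\|y'-y\|<R_l/2$. For such pairs, landing in $y'+E$ implies capture.

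Countably many of these neighborhoods cover all wrong pairs, and each context has finitely many wrong pairs. Hence the first $n$ neighborhoods, for some $n$, cover all wrong pairs of all contexts in a set $\Omega'\subset\Omega_l$ with $\psi(\Omega')\ge1-2\cdot2^{-l}$. Let $\delta<R_l$ be smaller than their $n$ radii from Proposition 6.1, and let $k\ge1$ bound their numbers of words $u_i$.

Let $q$ be the probability that $\omega\in\Omega'$ and the state is not captured. If $q>0$, perform the following round.

1. Apply many small steps. By (12), captured states remain captured and come within $\delta$ of 0. By the second fact, we can arrange that at least $q/2$ of the uncaptured mass comes within $\delta$ of a local maximizer.
2. Split this mass into $n+1$ classes: near the target, or near a wrong pair in one of the $n$ neighborhoods. Some class has mass at least $q/(2n+2)$. If it is the first class, it is now captured.
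3. Otherwise, use the words attached to its neighborhood. By Proposition 6.1(b) and the conditional density, we can choose $n_1$ and then $n_2$ so that half of the class is captured for at least one $i$. Some $i$ therefore captures a fraction $1/(2k)$ of the class. Apply $C^{n_1}w^{n_2}u_i$.

By Proposition 6.1(a), the states captured before the round remain captured throughout. The round multiplies $q$ by at most $1-1/(4k(n+1))$, a factor that does not depend on the current law. Finitely many rounds give $q\le2^{-l}$. Further small steps bring all captured states within $R_{l+1}$ of 0. This proves the claim.

Concatenate the words for $l=1,2,\dots$, each chosen for the law left by the previous ones. At the start of stage $l+1$, the state is $(l+1)$-captured with probability at least $1-4\cdot2^{-l}$. In that case $\|X\|<2^{-l-1}$ during the whole stage. The Borel–Cantelli lemma gives $X_t\to0$ almost surely.

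*Converse.* By Fubini's theorem, for almost every context the schedule succeeds from Lebesgue-almost every point. Take two such contexts whose fields are related by an affine map. The map sends trajectories to trajectories. Choose a successful initial point whose image is also successful, and pass to the limit. This gives $A\theta^\circ(\omega)+a=\theta^\circ(\omega')$. ∎

### A.5 Consequences

**Proof of Corollary 4.4.** Suppose that $\nabla J_{\omega'}(A\theta+a)=A\nabla J_\omega(\theta)$. Then $\tilde J(\theta)=J_{\omega'}(A\theta+a)$ has gradient $S\nabla J_\omega$, where $S=A^\top A$. Its Hessian is symmetric, so $S$ commutes with every Hessian of $J_\omega$.

At a local maximizer the spectrum is simple. Hence $S=\mathrm{diag}(s_i)$ in the orthonormal eigenbasis there, and $(s_i-s_k)\partial_i\partial_kJ_\omega\equiv0$. Differentiating along $e_k$ and using regularity gives $s_i=s_k$. So $\tilde J$ is a positive multiple of $J_\omega$ plus a constant. The global maximizer is therefore a consistent selection. ∎

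**The two policy classes.** For linear Gaussian policies, the likelihood ratio of a trajectory with respect to $\theta=0$ is $\exp(\theta^\top Z-\frac12\theta^\top\Sigma\theta)$, with $\Sigma$ bounded and $Z$ sub-Gaussian. The return is thus an entire function. The score has second moment bounded uniformly in $\theta$, so the gradient is bounded. In a finite discounted MDP, the return is a rational function of the action probabilities, with no pole on the compact set of policies. Composing it with a log-linear softmax gives the same properties.

**Proof of Theorem 5.1.** Fix a return $j$ as in the statement, and use $v=Mc$ in place of $c$. We show that, for almost every $(M,v)$, the objective satisfies Assumption 4.2 and has a unique global maximizer. Fubini's theorem and Corollary 4.4 then finish the proof.

Let $\mathsf T\ne0$ be a symmetric trilinear form. Then $\mathsf T(e,e,e)$ is not identically zero. If $m\ge2$, neither is $\mathsf T(e',e,e)$ on orthonormal pairs. Otherwise the odd function $\mathsf T(e,e,e)$ would be constant on the sphere. By analyticity on $SO(m)$, almost every rotation of an orthonormal basis has $\mathsf T(e_i,e_k,e_k)\ne0$ for all $i,k$.

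Lebesgue measure on symmetric matrices is invariant under rotations. So almost every symmetric matrix is invertible, has simple spectrum, and has an eigenbasis with this property.

Since $j$ is bounded and non-constant, it is not a polynomial. Hence $\nabla^3j(\theta)\ne0$ for almost every $\theta$. The pairs $(M,\theta)$ at which $M-\nabla^2j(\theta)$ fails one of the three properties, with $\mathsf T=\nabla^3j(\theta)$, thus form a null set. Its image under the smooth map
$$(M,\theta)\mapsto(M,\,M\theta-\nabla j(\theta))$$
is null. For $(M,v)$ outside this image, all critical points of (2) are non-degenerate and all local maximizers are regular.

Because $\nabla j$ is bounded, the critical points lie in a bounded set, so there are finitely many. Because $j$ is bounded, $J\to-\infty$. Finally, every global maximizer is a subgradient of the convex function
$$v\mapsto\max_\theta\big[j(\theta)-\tfrac12\theta^\top M\theta+v^\top\theta\big].$$
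This function is differentiable almost everywhere, which gives uniqueness. ∎

**Proof of Corollary 5.2.** Let the context consist of the MDP, the features and $(M,c)$. Let $\psi$ be a countable mixture, over the numbers of states and actions, of laws with positive densities. Let $\rho$ be Gaussian.

For each size, $\nabla j(0)$ is analytic in the data. It is not identically zero, as one sees by taking rewards and features that depend only on the action. So almost every return is non-constant. The preceding proof verifies the hypotheses of Corollary 4.4. ∎

**Proof of Corollary 5.3.** The maximizer $\theta^*$ of (2) satisfies $j_\omega(\theta^*)\ge J_\omega(\theta)$ for every $\theta$. Let $M\to0$, with $c$ bounded, along pairs covered by Theorem 5.1. Then $\mathbb E\,j_\omega(\theta^*)\to\mathbb E\sup j_\omega$. Fixing such a pair and truncating its schedule gives (3), by dominated convergence.

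A finite trajectory is continuous in the steps and in the gradient errors. So (3) persists for nearby rational steps. It also persists for large $N$, since the errors tend to zero in probability.

For each $\gamma>0$, Hoeffding's inequality shows that the first $n$ schedules are all evaluated within $\gamma$, except with probability $2ne^{-2n\gamma^2}$. These probabilities are summable, which proves the last statement. ∎

**Proof of Proposition 5.4.** (i) Take two equally likely contexts with
$$J_\pm'(\theta)=\theta(1-\theta^2)(2\pm\tanh\theta).$$
Both satisfy Assumption 4.2, and their global maximizers are $\pm1$. Their normalized gradients coincide, so any schedule produces the same trajectory in both.

(ii) Let $J_0=J_+$. For every nondegenerate compact interval $I$ with rational endpoints and no critical point of $J_0$, modify $J_0$ smoothly inside $I$. Do so by adding two non-degenerate critical points, one of which is the new unique global maximizer and has nonzero third derivative. Call the result $J_I$, and give $J_0$ and every $J_I$ positive probability.

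If a schedule succeeded, some initial point would succeed in all these countably many contexts. Its trajectory under $J_0$ converges, so the closure of that trajectory misses some such $I$. Under $J_I$ the trajectory is the same, and it converges to the wrong point. ∎
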